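# Forbidden Subgrids for the Holt-Klee Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that for every $n$, the Holt-Klee condition for unique sink orientations of $n$-dimensional grids is characterized by finitely many forbidden subgrids. This answers a question of Gärtner, Morris and Rüst. A minimal forbidden subgrid has at most $2^n+n-1$ elements, and the bound is tight up to a constant factor: for $n\ge 14$, there are acyclic ones with at least $2^{n-8}-5n+50$ elements.

We then show that the orientations induced by generic generalized linear complementarity problems over P-matrices (PGLCP) satisfy a *layered* Holt-Klee condition. It is strictly stronger than the original one, already on acyclic 14-cubes. Its forbidden subgrids have at most $2n+1$ elements, and it can be tested in time polynomial in the number of vertices.

## 1 Introduction

A *unique sink orientation* (USO) of a grid is an orientation of a Cartesian product of complete graphs in which every subgrid has exactly one sink. The number $n$ of factors is the *dimension* of the grid. We call the vertices of the factors the *elements* of the grid, and we write $N$ for their number. Gärtner, Morris and Rüst [9] showed that USO model linear programs over products of simplices and, more generally, the P-matrix case of the generalized linear complementarity problem of Cottle and Dantzig [2].

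The model is much larger than the class of instances behind it. It also admits no polynomial query algorithm, even for acyclic orientations of cubes [5]. One therefore looks for combinatorial properties that single out the geometric orientations.

The best known such property is due to Holt and Klee [11]: in a $d$-polytope whose edges are directed by a generic linear function, there are $d$ disjoint directed paths from the source to the sink. Together with acyclicity and the uniqueness of sources and sinks in faces, this characterizes the linear orientations of graphs of 3-polytopes [13]. For higher-dimensional cubes it is far from sufficient [3, 6], but it does account for the polynomial behavior of RANDOMFACET on the geometric members of Matoušek's class [8]. Other necessary conditions are known for linear programs [1] and for complementarity problems with symmetric positive definite matrices [7]. The Holt-Klee (HK) condition was extended to all PGLCP-induced orientations in [9].

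The HK condition speaks about every subgrid, and a grid of fixed dimension has exponentially many of them. In low dimensions, only a few small ones matter. A two-dimensional USO is HK if and only if it avoids one orientation of the $(3\times2)$-grid, the *double twist* [4, 15]. For $n=3$, two orientations of the 3-cube must be excluded as well, and for $n=4$, a new obstruction appears that is not a cube [9]. It was left open in [9, Sect. 4.2] whether a finite list of obstructions exists in every dimension.

### 1.1 Statement of Results

We answer this question, determine the size of the largest obstruction up to a constant factor, and derive a stronger condition whose obstructions are small. All results are structural. We do not decide the larger question of whether either condition makes the sink easier to find.

#### 1.1.1 Forbidden Subgrids

An *obstruction* is a USO that is not HK although all its proper subgrids are. We show that an $n$-dimensional obstruction has at most $2^n+n-1$ elements (Theorem 3.1), so there are only finitely many. The reason is that a smallest vertex set separating the source from the sink must lie in the cube spanned by these two vertices, unless the obstruction is that cube. The same argument gives a finite list for simple polytopes whose number of facets exceeds their dimension by a bounded amount (Theorem 3.3).

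#### 1.1.2 Large Obstructions

The obstructions exhibited in [4, 9] are cubes, or cubes with one additional element. This is misleading. For every $n\ge14$, we construct an acyclic obstruction with at least $2^{n-8}-5n+50$ elements (Theorem 4.1). The largest $n$-dimensional obstruction therefore has $\Theta(2^n)$ elements, with or without directed cycles.

#### 1.1.3 The Layered Condition

In the large obstructions, many paths have to pass through the cube spanned by source and sink. We show that this is never necessary in an orientation induced by a generic PGLCP. Every element outside that cube has a path of its own, which uses no other outside element (Theorem 5.3).

The resulting *layered* HK condition implies the HK condition and is strictly stronger (Theorem 5.4). It depends only on subgrids with at most $2n+1$ elements, and it can be tested in time polynomial in the number of vertices even if $n$ is not fixed (Theorem 5.2).

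## 2 Basics

We use the notation of [9]. The set $[N]$ of elements is partitioned into nonempty *blocks* $\Pi_1,\dots,\Pi_n$, which may be singletons. A *vertex* contains exactly one element of each block, and two vertices are adjacent if they differ in exactly one block. For a vertex $J$ and $j\notin J$, we write $J\triangleright j$ for the neighbor of $J$ that contains $j$. If $S\subseteq[N]$ meets every block, the *subgrid* $G(S)$ is induced by the vertices contained in $S$. All its vertices have *degree* $|S|-n$.

In a USO, every subgrid also has a unique source [9, Sect. 2.2.1]. All paths in this paper are directed, and we write $u\Rightarrow v$ for a path from $u$ to $v$, possibly of length zero. Paths with the same ends are *disjoint* if they share no inner vertex.

**Definition 2.1** Let $F$ be a subgrid of degree $d\geq1$ in a USO. A *full system* of $F$ is a set of $d$ disjoint paths in $F$ from its source to its sink. The USO is *HK* if every subgrid with more than one vertex has a full system.

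Let $s$ and $t$ be the source and sink of $G(S)$. The subgrid $G(s\cup t)$ is a cube of dimension $|s\setminus t|$. We call the elements of $S\setminus(s\cup t)$ *foreign*.

We need the directed vertex version of Menger's theorem [12]. If there is no arc from $s$ to $t$, the largest number of disjoint paths from $s$ to $t$ equals the smallest size of a set $C$ of vertices other than $s,t$ that meets all such paths.

### 2.1 PGLCP-induced Orientations

A PGLCP instance consists of $A\in\mathbb R^{n\times N}$ and $c\in\mathbb R^N$ such that the determinants $\det A_J$, taken over all vertices $J$, have the same nonzero sign. Here the columns of $A_J$ are ordered by block. The *reduced costs* at $J$ are
$$\bar c(J)=c^T-c_J^TA_J^{-1}A. \tag{1}$$
The instance is *generic* if $\bar c(J)_j\neq0$ whenever $j\notin J$. A generic instance *induces* the orientation in which $J\to J\triangleright j$ if and only if $\bar c(J)_j<0$.

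**Theorem 2.2** ([9, Theorem 2.4 and Corollary 4.4]) *The orientation induced by a generic PGLCP instance is a USO and is HK.*

### 2.2 Extensions

In this subsection and in Sect. 4, we write vertices as tuples. Let $\psi$ be a USO of a grid $G$, and let $\Lambda$ be a new block. For each vertex $v$ of $G$, choose a linear order of $\Lambda$. We orient every *layer* $G\times\{a\}$ like $\psi$, and every line $\{v\}\times\Lambda$ from earlier to later elements in the order chosen over $v$. We call the result an *extension* of $\psi$. This is the product construction of Schurr and Szabó [14].

If a subgrid $F$ of $G$ has sink $t$, then the only sink of $F\times\Lambda'$ is $(t,b)$, where $b$ is the last element of $\Lambda'$ over $t$. Sources are obtained in the same way. Hence an extension is a USO. It is acyclic if $\psi$ is, because a cycle would have to stay in one line.

For a set $X$ of vertices, let $\psi[X]$ be the extension by $\Lambda=\{0,1\}$ in which
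$$(v,0)\to(v,1)\quad\Longleftrightarrow\quad v\in X .$$
Extensions of this kind were used in [3, 6] to produce many HK cubes. We need a criterion that works for any base orientation.

**Definition 2.3** Let $F$ be a subgrid of $G$ with source $s$ and sink $t\neq s$. We call $F$ *good for $X$* if one of the following holds.

(i) Exactly one of $s,t$ is in $X$.

(ii) Both or neither of $s,t$ are in $X$, and $F$ has a full system in which all paths but at most one have an inner vertex $v$ with $v\in X\Leftrightarrow s\in X$.

Replacing $X$ by its complement exchanges the two layers of $\psi[X]$ and does not affect which subgrids are good.

**Lemma 2.4** *Let $\psi$ be HK. If $F$ is good for $X$, then $F\times\{0,1\}$ has a full system in $\psi[X]$. In particular, $\psi[X]$ is HK if all subgrids with more than one vertex are good for $X$.*

*Proof* We may assume $s\in X$, so the source of $F\times\{0,1\}$ is $(s,0)$.

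In case (i), the sink is $(t,0)$. Take a full system of $F$ in layer $0$, and add a path $(s,0)\to(s,1)\Rightarrow(t,1)\to(t,0)$ through layer $1$.

In case (ii), the sink is $(t,1)$. Let $P_0$ be the exceptional path of the given system, or any of its paths if there is no exception. Follow each other path in layer $0$ up to an inner vertex in $X$, and in layer $1$ from there on. From $P_0$ we obtain two paths. One follows $P_0$ in layer $0$ and ends with $(t,0)\to(t,1)$. The other starts with $(s,0)\to(s,1)$ and follows $P_0$ in layer $1$. Together these paths form a full system.

Every other subgrid of $G\times\{0,1\}$ lies in one layer or is a single edge. □

**Lemma 2.5** *Let $\psi$ be HK, and let $F$ be a subgrid with source $s$ and sink $t\neq s$. Then $F$ is good for $X$ in each of the following cases.*

(a) *All vertices of $F$ are in $X$.*

(b) *The grid is a cube, any two vertices of $X$ have distance at least three, and $s,t$ are not both in $X$.*

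*Proof* Take any full system. At most one of its paths is a single arc, which proves (a).

For (b), we may assume $s,t\notin X$. No two vertices of $X$ are adjacent. A path without an inner vertex outside $X$ is therefore a single arc or of the form $s\to x\to t$ with $x\in X$. There is at most one path of the second kind, as $s$ has at most one neighbor in $X$. The two kinds do not occur together, as a cube has no triangles. □

**Lemma 2.6** *Let $\psi$ be HK. An extension of $\psi$ by $\Lambda$ is HK if its restriction to any two layers is HK.*

*Proof* Let $F\times\Lambda'$ be a subgrid with $|\Lambda'|\geq3$, source $(s,a)$ and sink $(t,b)$. Choose a two-element set $\Lambda_0$ with $\{a,b\}\subseteq\Lambda_0\subseteq\Lambda'$. The subgrid $F\times\Lambda_0$ has the same source and sink, and it has a full system. For each $e\in\Lambda'\setminus\Lambda_0$, add a path $(s,a)\to(s,e)\Rightarrow(t,e)\to(t,b)$ through layer $e$. □

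## 3 Forbidden Subgrids

By definition, a USO is HK if and only if none of its subgrids is an obstruction. An obstruction itself has no full system. In this section we bound its size.

### 3.1 Grids

**Theorem 3.1** *An obstruction of dimension $n$ whose source and sink have distance $k$ has at most $2^k+n-1$ elements. In particular, $N\le 2^n+n-1$.*

*Proof* Let $s$ be the source, $t$ the sink, and $d=N-n$ the degree.

We first show that $s$ and $t$ are not adjacent. Suppose they are, so that there are $d-1$ foreign elements. If a foreign element $j$ lies in the block where $s$ and $t$ differ, then $s\to s\triangleright j\to t$ is a path. Otherwise, $s$, $t$, $s\triangleright j$ and $t\triangleright j$ form a square whose only sink is $t$, which forces $s\to s\triangleright j\to t\triangleright j\to t$. With the arc $s\to t$, these paths form a full system, a contradiction.

Menger's theorem now gives a set $C$ of at most $d-1$ vertices other than $s,t$ that meets every path from $s$ to $t$.

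If there is no foreign element, then $N=n+k\le 2^k+n-1$. Otherwise, let $j$ be foreign. The proper subgrid $G([N]\setminus\{j\})$ has source $s$, sink $t$ and degree $d-1$. It has a full system, and each of the $d-1$ paths contains a vertex of $C$. It follows that $|C|=d-1$ and that no vertex of $C$ contains $j$.

This holds for every foreign $j$, so $C$ lies in the cube $G(s\cup t)$. Hence $d-1\le2^k-2$. □

For $n=2$, the bound is attained by the double twist.

**Corollary 3.2** *For every $n$, there is a finite family of USO such that an $n$-dimensional USO is HK if and only if no subgrid is isomorphic to a member of the family. For fixed $n$, the HK condition can be tested in time polynomial in $N$.*

*Proof* Take the obstructions with at most $2^n+n-1$ elements. Up to isomorphism there are finitely many, and for fixed $n$, a grid has polynomially many subgrids of this size. □

### 3.2 Simple Polytopes

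A grid is the graph of a product of simplices. The proof above extends to other simple polytopes, where the *corank*, the number of facets minus the dimension, takes the role of $n$. A full system of a $d$-dimensional face is again a set of $d$ disjoint paths from its source to its sink.

**Theorem 3.3** *Let $P$ be a simple $d$-polytope of corank $n$, oriented so that every nonempty face has a unique source and a unique sink. If all proper faces of positive dimension have full systems but $P$ has none, then $d\le\binom{2n}{n}-1$.*

*Proof* Let $s$ and $t$ be the source and sink of $P$. If they are adjacent, the edge $st$ lies in $d-1$ two-dimensional faces, any two of which meet only in $st$. The rest of the boundary of each such face is a path from $s$ to $t$, so $P$ has a full system. Hence $s$ and $t$ are not adjacent, and some set $C$ of at most $d-1$ other vertices meets all paths from $s$ to $t$.

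Every vertex misses exactly $n$ facets and is determined by them. Let $M$ be the set of at most $2n$ facets missed by $s$ or $t$. If $M$ contains all facets, then $d\le n$ and we are done.

Any facet outside $M$ contains $s$ and $t$ and has a full system of $d-1$ paths. As before, $|C|=d-1$ and $C$ lies in that facet. The vertices of $C\cup\{s,t\}$ therefore miss only facets from $M$, which gives $d+1\le\binom{2n}{n}$. □

The faces of a polytope of corank at most $n$ again have corank at most $n$. For such simple polytopes, the HK condition is thus characterized by finitely many forbidden oriented faces.

## 4 Large Obstructions

**Theorem 4.1** *For every $n\geq14$, there is an acyclic obstruction of dimension $n$ with at least $2^{n-8}-5n+50$ elements. All its blocks but one have size two.*

We build the orientation by a sequence of extensions. In the last one, every path from the source to the sink must change layers over a set $X$ of exponential size. The orientation fails to be HK once one block is larger than $X$. The difficulty is to prevent the same failure in a subgrid that sees only a small part of $X$. For this, we place most of $X$ over two vertices of a six-dimensional cube. Neither of them can be the sink of a face containing the global source, or the source of a face containing the global sink.

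### 4.1 The Base Cube

Direct all edges of $\{0,1\}^4$ from $0$ to $1$. By Lemmas 2.4 and 2.5(a), this orientation is HK. Let $a=1100$ and $b=0011$. We extend the orientation twice.

- The edges of the fifth dimension go from $0$ to $1$, except over $a$ and $b$.
- The edges of the sixth dimension go from $0$ to $1$, except over $(a,1)$ and $(b,1)$.

In each step, the two exceptional vertices have distance four. A face that contains both contains an incoming arc of each, so neither is its source. By Lemmas 2.4 and 2.5(b), applied to the set of exceptional vertices, the resulting acyclic USO of $B=\{0,1\}^6$ is HK.

We denote its source, its sink and two further vertices by
$$s=(0000,0,0),\qquad t=(1111,1,1),\qquad g_a=(a,1,0),\qquad g_b=(b,1,0).$$

**Lemma 4.2**

(i) *If a face of $B$ with more than one vertex has both its source and its sink in $\{s,g_a,g_b,t\}$, then it is $B$.*

(ii) *There is a bijection $u\mapsto u'$ from the neighbors of $s$ to the neighbors of $t$ such that for each $u$, some path from $u$ to $u'$ passes through $g_a$ or $g_b$.*

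*Proof* (i) The sink of the face is not $s$, and its source is not $t$. Let $g\in\{g_a,g_b\}$. A face containing $s$ and $g$ contains the edge at $g$ in the fifth dimension. This edge is outgoing, so $g$ is not the sink. A face containing $g$ and $t$ contains the edge at $g$ in the sixth dimension. This edge is incoming, so $g$ is not the source. A face containing $g_a$ and $g_b$ contains incoming arcs of both. Hence the source is $s$ and the sink is $t$, and these vertices are antipodal.

(ii) The vertex $g_a$ is reached from four neighbors of $s$:
$$\begin{aligned}
&(x,0,0)\to(x,1,0)\to g_a,\qquad x\in\{1000,0100\},\\
&(0000,1,0)\to(1000,1,0)\to g_a,\\
&(0000,0,1)\to(0000,1,1)\to(1000,1,1)\to(a,1,1)\to g_a.
\end{aligned}$$
It also reaches four neighbors of $t$:
$$\begin{aligned}
&g_a\to(x,1,0)\to(x,1,1),\qquad x\in\{1110,1101\},\\
&g_a\to(1110,1,0)\to(1111,1,0),\\
&g_a\to(a,0,0)\to(1110,0,0)\to(1111,0,0)\to(1111,0,1).
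\end{aligned}$$
As in the first lines of these two lists, $g_b$ is reached from $(0010,0,0)$ and $(0001,0,0)$, and it reaches $(1011,1,1)$ and $(0111,1,1)$. These are the remaining neighbors. □

### 4.2 The Large Block

Fix $m\geq6$, and let $h=2^{m+1}$. We extend $B$ by the block $\Lambda=\{0,1,\dots,h\}$, using the order
$$0,1,\dots,h\quad\text{over } s\text{ and }g_a,\qquad\qquad 1,\dots,h,0\quad\text{over all other vertices.}$$
Note that $0$ is always first or last.

Between two positive layers, all edges point the same way, so Lemma 2.5(a) applies. Between layer $0$ and a positive layer, the edges leave layer $0$ exactly over $s$ and $g_a$. These two vertices have distance three, and by Lemma 4.2(i) they are not the source and sink of any face, so Lemma 2.5(b) applies. By Lemmas 2.4 and 2.6, the orientation of $B\times\Lambda$ is HK. Its source is $\sigma=(s,0)$ and its sink is $\tau=(t,0)$.

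Put $Y=\{(g_a,0),(g_b,0)\}$. For every neighbor $u$ of $\sigma$, we fix a path $P_u$ through $Y$ to a neighbor $u'$ of $\tau$. For the six neighbors in layer $0$, we take the paths of Lemma 4.2(ii) in that layer. For $u=(s,j)$ with $j\geq1$, we put $p=(1000,1,0)$ and take
$$(s,j)\Rightarrow(p,j)\to(p,0)\to(g_a,0)\to(g_a,j)\Rightarrow(t,j), \tag{2}$$
where the first and last parts stay in layer $j$. All the ends $u,u'$ are distinct, and no $P_u$ contains $\sigma$ or $\tau$.

Next we add $m$ blocks of size two, directing all new edges from $0$ to $1$. We identify the new $m$-cube $Q$ with the family of subsets of $[m]$. By Lemmas 2.4 and 2.5(a), we obtain an acyclic HK orientation $\delta$ of $B\times\Lambda\times Q$, with source $(\sigma,\emptyset)$ and sink $(\tau,[m])$.

### 4.3 The Bottleneck

The final orientation is $\delta[X]$, where
$$X=\{(\sigma,\emptyset),(\tau,[m])\}\ \cup\ (Y\times Q).$$
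It is acyclic and has dimension $6+1+m+1=m+8$.

**Lemma 4.3** *Every subgrid of $B\times\Lambda\times Q$ with more than one vertex is good for $X$, except possibly those of the form $B\times\Lambda'\times Q$ with $0\in\Lambda'$.*

*Proof* Let $F=F_B\times\Lambda'\times F_Q$ have source $(v,q)$ and sink $(v',q')$, where $v,v'\in B\times\Lambda$. If exactly one of the two is in $X$, there is nothing to show.

*Case 1* Neither is in $X$. Take any full system, and consider its paths that have no inner vertex outside $X$. The global source and sink cannot be inner vertices. Since $g_a$ and $g_b$ are not adjacent, such a path is either a single arc, or all its inner vertices lie in $\{y\}\times Q$ for one $y\in Y$.

We have $v\notin Y$, and the two vertices of $Y$ have distance four. Hence $(v,q)$ has at most one neighbor in $Y\times Q$, and there is at most one path of the second kind.

Suppose there is one. Then $v\to y\to v'$, and $v\neq v'$ by acyclicity. If the source and sink of $F$ were adjacent, $v,y,v'$ would form a triangle. It would lie in a line of the block $\Lambda$, with $0$ between two other elements. This is impossible, so the two kinds of paths do not occur together, and $F$ is good.

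*Case 2* Both are in $X$. Then $0\in\Lambda'$, and the source and sink of $F_B$ belong to $\{s,g_a,g_b,t\}$.

If $F_B$ is a single vertex, then $v=v'$, so $F_B\times\Lambda'$ is a single vertex too. As $X$ contains two distinct vertices over $v$, we have $v\in Y$. Then $F$ lies in $X$ and is good by Lemma 2.5(a).

Otherwise $F_B=B$ by Lemma 4.2(i). The source and sink of $F$ must then be $(\sigma,\emptyset)$ and $(\tau,[m])$, so $F_Q=Q$. □

**Lemma 4.4** *If $0\in\Lambda'$ and $|\Lambda'|-1\le2^m-7m-6$, then $B\times\Lambda'\times Q$ is good for $X$.*

*Proof* The source and sink are in $X$. We construct a full system in which every path meets $Y\times Q$. Each path will move through $B\times\Lambda'$ at its own vertex of $Q$, its *level*. By a chain we mean a path from $\emptyset$ to $[m]$ in $Q$. The levels and chains are chosen as follows.

- For $i\in[m]$, let $C_i$ be the chain that adds the elements in the cyclic order $i,i+1,\dots,i-1$. These chains are disjoint. Let $q_i=\{i,i+1\}$, with indices modulo $m$.
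- For the six neighbors $u$ of $\sigma$ in layer $0$, choose six further two-element sets $q_u$. They exist because $\binom m2-m\geq6$. Let $C_u$ be any chain through $q_u$.
- For the neighbors $u=(s,j)$ with $j\in\Lambda'\setminus\{0\}$, choose distinct sets $q_u$ that differ from all $q_i$ and lie on none of the six chains of the previous item. At least $2^m-m-6(m+1)$ sets are available, which is enough. Let $C_u$ be any chain through $q_u$.

Fix a path $P$ from $\sigma$ to $\tau$ in layer $0$ that meets $Y$. Our system consists of the paths
$$\begin{aligned}
W_i:\quad&(\sigma,\emptyset)\Rightarrow(\sigma,q_i)\Rightarrow(\tau,q_i)\Rightarrow(\tau,[m]),\\
W_u:\quad&(\sigma,\emptyset)\to(u,\emptyset)\Rightarrow(u,q_u)\Rightarrow(u',q_u)\Rightarrow(u',[m])\to(\tau,[m]).
\end{aligned}$$
The middle part of each path is *horizontal*: it follows $P$ or $P_u$ at a fixed level. The two parts next to it are *vertical*: they follow $C_i$ or $C_u$ over a fixed vertex of $B\times\Lambda'$. There is one path for each neighbor of the source, and each meets $Y\times Q$.

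It remains to check disjointness. Horizontal parts of different paths have different levels. Vertical parts of different paths lie over different vertices, or they follow disjoint chains $C_i$. Finally, no vertical part meets the horizontal part of another path:

- The vertical parts of $W_i$ lie over $\sigma$ and $\tau$. Only the horizontal parts of the paths $W_{i'}$ visit these vertices, and $q_{i'}$ is not on $C_i$ for $i'\ne i$.
- If $u$ is in layer $0$, the chain $C_u$ contains no level other than $q_u$.
- If $u=(s,j)$, the vertical parts of $W_u$ lie in layer $j$. By (2), no other path enters that layer. □

*Proof of Theorem 4.1* Let $m=n-8$. The source of $\delta[X]$ is $(\sigma,\emptyset,0)$ and its sink is $(\tau,[m],1)$. Every path between them uses an arc from $0$ to $1$ in the last dimension, and disjoint paths use different arcs. There are $|X|=2^{m+1}+2$ such arcs, while the degree is $h+m+7$. Hence $\delta[X]$ is not HK, and some subgrid of it is an obstruction.

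This subgrid has no full system. By Lemmas 2.4, 4.3 and 4.4, it has the form $B\times\Lambda'\times Q\times\{0,1\}$ with $|\Lambda'|\geq2^m-7m-4$. Its number of elements is at least
$$12+(2^m-7m-4)+2m+2=2^{n-8}-5n+50 .\qquad\square$$

## 5 The Layered Condition

The paths (2) leave layer $j$ and compete for vertices of the cube spanned by source and sink. We now consider orientations in which no such detour is needed.

**Definition 5.1** A USO satisfies the *layered HK condition* if the following holds for every subgrid with source $s$ and sink $t\neq s$.

(L1) The cube $G(s\cup t)$ has a full system.

(L2) For every foreign element $j$, there is a path from $s\triangleright j$ to $t\triangleright j$ in $G(s\cup t\cup\{j\})$ all of whose vertices contain $j$.

For $n=3$, paths of this kind are constructed in the proof of [9, Theorem 4.1].

**Theorem 5.2** *The layered HK condition implies the HK condition. An $n$-dimensional USO satisfies it if and only if all its subgrids with at most $2n+1$ elements do. For an explicitly given USO, it can be tested in time polynomial in the number of vertices.*

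*Proof* Add $s$ and $t$ to each path in (L2). The inner vertices of the resulting path contain $j$ and no other foreign element. These paths are therefore disjoint from each other and from the paths in (L1). Their total number is the degree of the subgrid.

If $s$ and $t$ are the source and sink of a subgrid, they are also the source and sink of $G(s\cup t)$ and of $G(s\cup t\cup\{j\})$ for each foreign $j$. This proves the second statement.

For the test, we discard singleton blocks and go through all pairs $(s,t)$ of vertices that are the source and sink of $G(s\cup t)$. Condition (L1) is a maximum flow problem. Condition (L2) is one reachability problem for each $j\notin s\cup t$ with $s\to s\triangleright j$ and $t\triangleright j\to t$. □

For a linear program, a path as in (L2) can be obtained from the parametric simplex method [10], with the variable $x_j$ as the second objective. A PGLCP need not have an objective function. We use instead that its columns can be repeated.

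**Theorem 5.3** *The orientation induced by a generic PGLCP instance satisfies the layered HK condition.*

*Proof* Condition (L1) follows from Theorem 2.2. For (L2), restrict the instance to the columns in $s\cup t\cup\{j\}$. This is a generic instance that induces the orientation of $G(s\cup t\cup\{j\})$.

Within its block, replace $j$ by copies $j_1,\dots,j_{2^n}$, where $j_i$ has column $A_j$ and cost $c_j+i\varepsilon$. The determinants are unchanged, so this is again a PGLCP instance. By (1), the reduced cost of $j_{i'}$ at a vertex containing $j_i$ is $(i'-i)\varepsilon$. As $\varepsilon\to0$, every other reduced cost of a nonbasic element tends to the corresponding nonzero reduced cost of the old instance.

For small $\varepsilon>0$, the new instance is therefore generic. Moreover, identifying all copies with $j$ maps each of its arcs to an old arc or to a single vertex. In particular, $s$ is still the source and $t$ is still the sink.

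By Theorem 2.2, there are more than $2^n$ disjoint paths from $s$ to $t$. At most one of them is a single arc, and at most $2^n-2$ have an inner vertex in $G(s\cup t)$. So there is a path that has inner vertices, each of which contains a copy of $j$. Identifying the copies turns its inner part into a walk from $s\triangleright j$ to $t\triangleright j$ through vertices containing $j$. This walk contains the required path. □

**Theorem 5.4** *There is an acyclic USO of the 14-cube that is HK but violates the layered HK condition. In particular, it is not PGLCP-induced.*

*Proof* Take $m=6$ in Sect. 4 and restrict $\delta[X]$ to $\Lambda'=\{0,1\}$. This is a 14-cube. Since $2^m-7m-6=16$, it is HK by Lemmas 2.4, 4.3 and 4.4.

The element $1\in\Lambda'$ is foreign, and no vertex of $X$ contains it. Among the vertices containing it, all edges of the last dimension therefore point from $1$ to $0$. The last coordinate is $0$ at the source and $1$ at the sink, so the path required by (L2) does not exist. □
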